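\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{The Time-Indexed Relaxation of Stochastic Non-preemptive Co-flow Scheduling Is Asymptotically Exact, Uniformly in the Number of Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In stochastic non-preemptive co-flow scheduling, a flow holds a source port and a sink port for a random time that is revealed only when the flow ends. The known guarantee for this problem loses a factor polynomial in the number of servers $m$. We show that asymptotically no capacity needs to be lost. Suppose that the flow sizes $S$ are independent, have known distributions, and satisfy $\E[S^2]\le\sigma\E[S]$. We turn any solution of the time-indexed relaxation into a policy under which the expected completion time of every flow is at most $1+\eps$ times its value in the relaxation, plus $\Ot(\sigma/\eps^3)$. The additive term depends neither on $m$ nor on the number of flows. When a co-flow is charged the expected maximum of its completion times, we obtain the factor $2+\eps$. The additive term is then nearly linear in the number of flows of the co-flow, and logarithmic in it for exponentially decaying tails. Finally, let co-flows arrive in a Poisson stream that loads every port to at most $1-\eps$, each bringing mean work at most $\sigma$ to a port. The same method keeps the mean delay of a flow, averaged over its arrival time, at $\Ot(\sigma/\eps^3)$ in a switch of any size.
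\end{abstract}

\section{Introduction}\label{sec:intro}

The stages of a data-parallel computation exchange data through many simultaneous transfers, and a stage can begin only after the last of them has ended. Such a group of transfers is a co-flow \cite{coflow}. The network is usually modeled as one large switch on $m$ servers in which a port carries one transfer at a time. If transfers can be interrupted freely, the port loads alone determine how quickly a set of flows can be served, because every fractional matching is a mixture of matchings.

Mao, Aggarwal, and Chiang \cite{mac} asked what can be done when the transfers have random sizes and cannot be interrupted. They formulated a time-indexed linear relaxation and rounded it by decomposing groups of flows into matchings. Their stated ratio is $(2\log m+1)(1+\sqrt m\Delta)(1+m\Delta)(2+\Delta)$ with release times, where $\Delta$ bounds the squared coefficients of variation.

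The difficulty is that a flow needs two ports at the same instant, while ports become free at unpredictable instants. Waiting for a whole matching to finish is expensive. If each of the $m^2$ links has one exponential flow of mean one, a matching of $s$ flows lasts $1+\frac12+\dots+\frac1s$ on average. Any policy that waits in this way therefore needs expected time at least $m\ln m$, although every port has load $m$. Starting flows greedily avoids this wait, but a flow can then be held up by its two ports in turn, and the standard argument guarantees only half of the capacity.

This paper shows that random, uninterruptible flows can use a $1-\eps$ fraction of the capacity at the price of an additive delay that does not grow with the switch. Our policy follows a simulated loss network whose stationary state is a random matching. The law of this matching depends on the sizes only through their means. The simulation is started in equilibrium, so no bound on its mixing time is needed.

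Our contributions are listed below. All of them assume independent sizes with known distributions and $\E[S^2]\le\sigma\E[S]$. One may take $\sigma$ to be $1+\Delta$ times the largest mean size. The notation $\Ot$ hides only absolute constants and powers of $\log(2/\eps)$.

\begin{enumerate}
\item Every solution of the time-indexed relaxation, with arbitrary release times, can be realized with $\E[C_f]\le(1+\eps)C_f^{LP}+\Ot(\sigma/\eps^3)$ for all flows $f$ (Theorem~\ref{thm:lp}). For the objective defined in \cite{mac}, the ratio between our policy and the relaxation thus tends to one whenever the weighted average completion time grows relative to $\sigma$. The convergence is uniform in $m$.
\item For the weighted sum of expected maxima, we obtain the factor $2+\eps$ against the best adaptive policy (Theorem~\ref{thm:max}). A co-flow of $g$ flows incurs the additive term $\Ot(\sigma/\eps^3)\,g\log(2g)$, or $\Ot(\sigma/\eps^4)\log(2g)$ if the sizes have exponential tails.
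\item For Poisson arrivals at port load at most $1-\eps$, with mean work at most $\sigma$ per co-flow and port, the mean delay of every type of flow, averaged over its arrival time, is $\Ot(\sigma/\eps^3)$ (Theorem~\ref{thm:poisson}). With exponential tails, a whole co-flow has mean delay $\Ot(\sigma/\eps^4)\log(2g)$. For fixed $\eps$, both bounds have the best possible order.
\end{enumerate}

The first two guarantees have additive terms. They do not give a bounded ratio on instances whose completion times are much smaller than $\sigma$.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} defines the model. Section~\ref{sec:alg} describes the policy, which is analyzed in Section~\ref{sec:proof}. Section~\ref{sec:poisson} treats Poisson arrivals, and Section~\ref{sec:con} concludes.

\section{Related Work}\label{sec:related}

We discuss three lines of work and indicate the ideas taken from each.

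\subsection{Co-flow Scheduling}
Constant-factor approximations for deterministic preemptive co-flows begin with \cite{qsz}; see \cite{cher} for recent progress. No factor below $2$ is possible unless P$=$NP, already for concurrent open shops \cite{ss}. For deterministic non-preemptive flows, a constant factor follows from the results of \cite{llm} on line graphs. These algorithms know the sizes in advance. The closest work to ours is \cite{mac}, whose model and relaxation we use. The factor $2$ in Theorem~\ref{thm:max} comes from the random stretching technique of \cite{qs}, which was applied to preemptive co-flows in \cite{ckpyy}.

\subsection{Input-queued switch}
For unit packets at load $1-\eps$, the frame-based policy of \cite{nmc} has mean delay $O(\eps^{-2}\log m)$. Sharper bounds for unit packets appear in \cite{xz,aw}. Liang and Modiano \cite{lm} obtained co-flow delay $O(\log m)$ for light-tailed sizes that are known on arrival and are served packet by packet. Like \cite{nmc,lm}, we reserve part of each frame for leftovers. Emulating an insensitive network is an idea of \cite{swz}, where the emulated system shares bandwidth and the packets have unit size.

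Non-preemptive service is called packet mode in this literature, and policies that are stable at all admissible loads are known \cite{marsan,gks}. We know of no earlier delay bound for unknown random sizes that holds at all loads below one and is independent of $m$. For unit packets, the bounds of \cite{nmc,xz} depend more mildly on $\eps$ than ours.

\subsection{Stochastic scheduling and loss networks}
Time-indexed relaxations for random processing times are due to \cite{ssu}, where a job needs a single machine. The insensitivity of loss networks is classical \cite{bll,zachary}. Tuning the attempt rates of such a network to reach prescribed throughputs is the basis of adaptive CSMA \cite{jw}. Repeatedly removing hard-core matchings with prescribed marginals is Kahn's method for edge-coloring multigraphs \cite{kahn}. The main phase of our policy is a continuous-time counterpart of that method in which the edges have unknown lengths.

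\section{Problem Formulation}\label{sec:model}

Each of the $m$ servers has a source port and a sink port. A flow $f$ joins a source port to a sink port, and we write $f\ni u$ if it uses port $u$. The flows are thus the edges of a bipartite multigraph. Flow $f$ has a release time $r_f\ge0$ and a random size $S_f\ge0$ with mean $\mu_f>0$. The sizes are independent and their distributions are known. The flows are partitioned into co-flows $\cT_1,\dots,\cT_N$ with weights $w_k\ge0$, and $g_k=|\cT_k|$. The \emph{load} of a set of flows is the sum of their means. Its load at $u$ counts only the flows that use $u$.

\begin{definition}
A policy may start a released flow $f$ when both of its ports are idle. The flow then holds both ports for $S_f$ time units and completes at a time $C_f$. Decisions may be randomized and may use everything observed so far, but a size is observed only by running its flow.
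\end{definition}

\begin{definition}
The two objectives are
\[
\Phi=\sum_k w_k\max_{f\in\cT_k}\E[C_f],\qquad
\Psi=\sum_k w_k\,\E\Big[\max_{f\in\cT_k}C_f\Big].
\]
Their infima over all policies are $\Phi^*$ and $\Psi^*$.
\end{definition}

The problem statement of \cite{mac} uses $\Phi$, and its analysis also addresses $\Psi$.

\begin{definition}
Throughout, $\sigma$ is a known number with $\E[S_f^2]\le\sigma\mu_f$ for all $f$. The sizes have \emph{exponential tails} if, in addition, $\Pr(S_f>y)\le(\mu_f/\sigma)e^{-y/\sigma}$ for all $f$ and all $y\ge\sigma$.
\end{definition}

For example, sizes bounded by $\sigma$ and exponential sizes of mean at most $\sigma/2$ have exponential tails. In the algorithm and the proofs we choose the unit of time so that $\sigma=1$. Then, for $y>0$,
\begin{equation}\label{eq:basic}
\mu_f\le1,\qquad \operatorname{Var}(S_f)\le\mu_f,\qquad
\Pr(S_f>y)\le\frac{\mu_f}{y^2},\qquad \E[(S_f-y)^+]\le\frac{\mu_f}{4y}.
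\end{equation}

\begin{rem}
We work in continuous time. In the slotted model of \cite{mac} the sizes are integers, so $\sigma$ is at least one slot. Postponing every start to the next slot boundary keeps the schedule feasible and costs less than one slot. The result is still a policy, because a flow that ends by a slot boundary still does so after the postponement.
\end{rem}

\section{Proposed Algorithm}\label{sec:alg}

A solution of the \emph{time-indexed relaxation} gives each flow a probability distribution $y_f$ of start times on $[r_f,\infty)$ such that
\begin{equation}\label{eq:lp}
\sum_{f\ni u}\int_{[0,s]}\Pr(S_f>s-t)\,y_f(dt)\le1\qquad\text{for all ports $u$ and times $s$.}
\end{equation}
We put $C_f^{LP}=\mu_f+\int t\,y_f(dt)$. Under any policy the start time of $f$ is independent of $S_f$, so the integral in \eqref{eq:lp} is the probability that $f$ is running at time $s$. Every policy of finite cost may therefore be viewed as a solution. For integer times, \eqref{eq:lp} is the capacity constraint of \cite{mac}, written with the strict inequality of \cite{ssu} inside the probability.

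Fix $\eps\in(0,1/2]$. For an integer $q$, let
\begin{equation}\label{eq:par}
L=q^3-7q^2,\qquad A=4000q^2\ln^2q,\qquad T=q^3+2q^2+8A.
\end{equation}
We take the least $q\ge q_0$ with $T\le(1+\eps/4)L$, where $q_0\ge4000$ is a sufficiently large absolute constant. Then $q=O(\eps^{-1}\log^2(2/\eps))$ and $T\le2q^3=\Ot(\eps^{-3})$.

Our policy, Loss Network Scheduling (LNS), takes disjoint finite sets of flows $B_1,B_2,\dots$, called \emph{batches}. The flows of $B_n$ must be released by time $nT$. Section~\ref{sec:batches} obtains the batches from the relaxation, and Section~\ref{sec:poisson} obtains them from the arrivals. A flow of $B_n$ is \emph{surplus} if $B_n$ has load more than $q^3$ at one of its ports, and \emph{regular} otherwise. Frame $n$ is the interval $[nT,(n+1)T)$. Frame $0$ is idle, and Algorithm~\ref{alg:frame} describes the others. During a pause, running flows continue and no flow is started.

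\begin{algorithm}[htbp]
\caption{Loss Network Scheduling (LNS), frame $n$}\label{alg:frame}
\begin{algorithmic}[1]
\STATE Let the pool $P_q$ consist of the regular flows of $B_n$ whose two ports are idle.
\STATE \textbf{Main phase} (length $q^3$): run Algorithm~\ref{alg:main} on $P_q$.
\STATE Pause for time $q^2$.
\STATE Scan all unstarted flows of $B_n,B_{n-1},\dots,B_1$, newest batch first. Admit a flow if both of its ports are idle and the load admitted so far at each of them is less than $A$.
\STATE \textbf{Cleanup phase} (length $8A$): whenever an unstarted admitted flow has both ports idle, start it.
\STATE Pause for time $q^2$.
\end{algorithmic}
\end{algorithm}

The main phase simulates the following process.

\begin{definition}
Given a set of flows and activities $\lambda_f>0$, the \emph{hard-core distribution} gives each matching $M$ a probability proportional to $\prod_{f\in M}\lambda_f$. The \emph{loss network} runs on virtual copies of the ports. Initially, the flows of a hard-core matching hold their ports for independent times with densities $\Pr(S_f>y)/\mu_f$. Every flow has a Poisson clock of rate $\nu_f=\lambda_f/\mu_f$. If the clock rings while both virtual ports of $f$ are idle, then $f$ is \emph{activated} and holds them for a fresh time distributed as $S_f$. Other rings are ignored.
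\end{definition}

A flow may be activated many times. Membership in the initial matching does not count as an activation.

\begin{algorithm}[htbp]
\caption{Main phase}\label{alg:main}
\begin{algorithmic}[1]
\FOR{round $i=q,q-1,\dots,2$}
\STATE Choose activities on $P_i$ whose hard-core marginals are $x_f=\mu_f/((i+1)q^2)$.
\STATE In each of $q$ consecutive \emph{windows} of length $q$, run a fresh copy of the loss network on $P_i$.
\STATE The first activation of $f$ in the round \emph{selects} $f$. If both real ports of $f$ are idle at that moment, start $f$ and use its real size as the virtual holding time. Sample all other holding times.
\STATE At the end of the round, remove the selected flows. Let $e_u\ge0$ be the amount by which the remaining load at $u$ exceeds $(i-1)q^2$.
\STATE For each $u$ with $e_u>0$, lay out the remaining flows at $u$ as arcs of lengths $\mu_f$ that form a circle. Mark those that meet a uniformly placed arc of length $e_u$.
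\STATE Let $P_{i-1}$ consist of the remaining unmarked flows.
\ENDFOR
\end{algorithmic}
\end{algorithm}

By induction, $P_i$ has load at most $iq^2$ at every port. The marginals in line 2 therefore sum to at most $i/(i+1)$ at each port, and Lemma~\ref{lem:hc} will show that the activities exist. A flow that is not started in its main phase waits for a cleanup phase.

The simulation only needs to know whether a holding time has ended, so LNS is a valid policy. Every holding time, real or sampled, has the distribution of $S_f$ conditionally on all that precedes it. Hence, given the past at the start of a round, its windows are independent copies of the loss network, whatever happens at the real ports.

\section{Approximation Guarantee for LNS}\label{sec:proof}

This section proves the following two results.

\begin{theorem}\label{thm:lp}
Let the sizes be independent with $\E[S_f^2]\le\sigma\mu_f$, and let $0<\eps\le1/2$. For every solution of the time-indexed relaxation there is a random choice of batches for which LNS satisfies
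\[
\E[C_f]\le(1+\eps)C_f^{LP}+\Ot(\sigma/\eps^3)\qquad\text{for every flow $f$.}
\]
Moreover, the batches can be chosen so that $\Phi\le(1+\eps)\Phi^*+\Ot(\sigma/\eps^3)\sum_kw_k$.
\end{theorem}

\begin{theorem}\label{thm:max}
Under the same assumptions, there is a random choice of batches for which LNS satisfies
\[
\Psi\le(2+\eps)\Psi^*+\Ot(\sigma/\eps^3)\sum_kw_k\,g_k\log(2g_k).
\]
If the sizes have exponential tails, then also $\Psi\le(2+\eps)\Psi^*+\Ot(\sigma/\eps^4)\sum_kw_k\log(2g_k)$.
\end{theorem}

We first construct batches without surplus. We then show that the main phase leaves little load at each port, and that the cleanup phases serve each leftover flow quickly.

\subsection{From the relaxation to batches}\label{sec:batches}

\begin{lemma}\label{lem:load}
If measures $y_f$ satisfy \eqref{eq:lp}, then $\sum_{f\ni u}\mu_f\,y_f([a,a+t))\le t+2\sqrt t$ for every port $u$, every $a\ge0$ and every $t\ge1$.
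\end{lemma}
\begin{proof}
Let $h=\sqrt t$. Integrating \eqref{eq:lp} over $s\in[a,a+t+h]$ gives
\[
\sum_{f\ni u}y_f([a,a+t))\,\E[\min(S_f,h)]\le t+h .
\]
By \eqref{eq:basic}, $\E[\min(S_f,h)]\ge\mu_f(1-\frac1{4h})$. The sum in the statement is therefore at most $(t+h)(1+\frac1{3h})\le t+2\sqrt t$.
\end{proof}

A \emph{block solution} consists of numbers $y_{f,n}\ge0$, which vanish for $n<\lfloor r_f/L\rfloor$, such that
\begin{equation}\label{eq:block}
\sum_ny_{f,n}=1\quad\text{for all }f,\qquad
\sum_{f\ni u}\mu_fy_{f,n}\le q^3-4\quad\text{for all }u,n.
\end{equation}
By Lemma~\ref{lem:load}, each solution of the relaxation gives the block solution $y_{f,n}=y_f([nL,(n+1)L))$. It satisfies $L\sum_nny_{f,n}\le C_f^{LP}$.

If there are $F$ flows, each flow needs only its first $F+1$ permitted blocks. Indeed, the total load is at most $F$, so one of these blocks carries total load at most one. All mass of the flow beyond these blocks can be moved there. We do this for one flow after another, which only moves mass earlier. Thus \eqref{eq:block} has polynomial size.

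The next lemma is a standard rounding in the manner of \cite{karp}.

\begin{lemma}\label{lem:round}
From a finitely supported block solution one can draw integers $n_f$ with $\Pr(n_f=n)=y_{f,n}$ such that every set $\{f:n_f=n\}$ has load at most $q^3$ at every port.
\end{lemma}
\begin{proof}
Suppose that $V>0$ variables are fractional. Hold fixed the first sum in \eqref{eq:block} for each flow with a fractional variable. Hold fixed the second sum for each pair $(u,n)$ with at least five fractional variables. These are at most $V/2+2V/5<V$ equations, so they permit movement of the fractional variables along a line. Move to one of the two endpoints of this line in $[0,1]^V$, with probabilities that make the expected displacement zero, and repeat. Each step makes a variable integral and preserves expectations. A sum that is no longer held fixed has at most four fractional variables, so it can still grow by at most $4$.
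\end{proof}

We put $f$ in batch $B_{n_f+1}$. This respects the release times, since $(n_f+1)T\ge(n_f+1)L>r_f$, and no flow is surplus.

\subsection{The main phase}

Write $x(u)=\sum_{f\ni u}x_f$. The next lemma combines the existence of maximum-entropy distributions with a correlation inequality of Heilmann and Lieb \cite{hl}. We include the short proof.

\begin{lemma}\label{lem:hc}
Suppose that $x_f>0$ for all $f$ and $x(u)<1$ for all $u$. Then some hard-core distribution has marginals $x$. If $f$ has ports $u,v$, its activity satisfies
\[
x_f\le\lambda_f\le\frac{x_f}{(1-x(u))(1-x(v))}.
\]
\end{lemma}
\begin{proof}
The graph is bipartite, so $x$ is an interior point of its matching polytope. Hence the concave function
\begin{equation}\label{eq:G}
G(\theta)=\sum_fx_f\theta_f-\ln\sum_M\exp\Big(\sum_{f\in M}\theta_f\Big)
\end{equation}
tends to $-\infty$ as $\|\theta\|\to\infty$. At its maximum the gradient vanishes, which says that the activities $\lambda_f=e^{\theta_f}$ have marginals $x$.

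Let $Z$ be the total weight of all matchings. Let $Z_u$, $Z_v$ and $Z_{uv}$ be the total weights of those that miss $u$, miss $v$, and miss both. Then $x_f=\lambda_fZ_{uv}/Z$ and $1-x(u)=Z_u/Z$. It remains to show that $Z_uZ_v\le Z_{uv}Z$.

Let $M_1$ miss $u$ and let $M_2$ miss $v$. The component of $v$ in their symmetric difference is either trivial or a path that starts with an edge of $M_1$. If it contained $u$, it would end at $u$ with an edge of $M_2$ and have even length. This is impossible because $u$ and $v$ lie on opposite sides. Exchanging the two matchings on this component gives a pair whose first member misses both $u$ and $v$. The exchange preserves the product of the weights and is its own inverse, so the inequality follows.
\end{proof}

\begin{proposition}[{\cite{bll}; \cite[Theorem 2 and Example 2]{zachary}}]\label{prop:ins}
For arbitrary holding time distributions with finite positive means, the loss network is stationary. At every time, the flows that hold ports form a hard-core matching, and given this matching their residual times are independent with densities $\Pr(S_f>y)/\mu_f$.
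\end{proposition}

Thus a virtual port $u$ is idle with probability $1-x(u)$, and both ports of $f$ are idle with probability $x_f/\lambda_f$. Together with Lemma~\ref{lem:hc}, this shows that in round $i$, for $f\in P_i$,
\begin{equation}\label{eq:rates}
\text{activations of $f$ have constant mean rate }\frac{x_f}{\mu_f}=\frac1{(i+1)q^2},\qquad\text{and}\qquad\nu_f\le\frac{i+1}{q^2}.
\end{equation}

A heavily loaded port is virtually busy almost all the time. The next lemma shows that little of this time goes to flows that were already selected.

\begin{lemma}\label{lem:excess}
Conditionally on the past at the start of round $i$, every port $u$ satisfies $\E[e_u]\le11q^2/i$.
\end{lemma}
\begin{proof}
We may assume that $P_i$ has load more than $(i-1)q^2$ at $u$, since otherwise $e_u=0$. Then $1-x(u)\le2/(i+1)$.

Consider one window. Let $I$ be the virtual idle time of $u$. Let $H$ be its initial holding time, with $H=0$ if it starts idle. Let $Y$ be the sum of $\mu_f$ over all activations at $u$. By stationarity,
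\[
\E[I]\le\frac{2q}{i+1},\qquad
\E[H]=\sum_{f\ni u}x_f\frac{\E[S_f^2]}{2\mu_f}\le\frac12,\qquad \E[Y]\le q .
\]
Over the successive activations at $u$, the partial sums of mean size minus holding time form a martingale. Let $Q$ be its final value and $Q^*$ its largest absolute value. By \eqref{eq:basic}, $\E[Q^2]\le\E[Y]\le q$, and Doob's inequality gives $\E[(Q^*)^2]\le4q$. The holding times of the activations add up to $Y-Q$, and all but the last fit inside the window. Therefore
\begin{equation}\label{eq:window}
q\le I+H+Y-Q,\qquad Y\le q+1+Q^*.
\end{equation}

Let $W$ be the part of $Y$ due to flows that were already activated earlier in this window. Such an activation can occur only while $u$ is idle, and the flows concerned have load at most $Y$. By \eqref{eq:rates}, $\E[W]\le(i+1)q^{-2}\,\E[IY]$. Since $I\le q$,
\[
IY\le(q+1)I+\tfrac12I^2+\tfrac12(Q^*)^2\le2qI+\tfrac12(Q^*)^2 .
\]
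It follows that $\E[W]\le4+2(i+1)/q\le7$.

Next, let $K_f$ be the number of windows of the round in which $f$ is activated, and put $X=\sum_{f\ni u}\mu_f(K_f-1)^+$. The windows are independent, and each activates $f$ with probability at most $1/((i+1)q)$. Since $(K_f-1)^+\le\binom{K_f}2$,
\[
\E[X]\le\frac{iq^2}{2(i+1)^2}\le\frac{q^2}{2i}.
\]

The load selected at $u$ is $\sum(Y-W)-X$, where the sum runs over the $q$ windows. The load at the start of the round is at most $iq^2$. Hence $e_u$ is at most the amount by which the selected load falls short of $q^2$, and \eqref{eq:window} gives
\[
e_u\le\sum(I+H+W)+\Big|\sum Q\Big|+X .
\]
The variables $Q$ are independent and centered, so $\E|\sum Q|\le q$. As $i\le q$, we obtain
\[
\E[e_u]\le\frac{2q^2}i+\frac q2+7q+q+\frac{q^2}{2i}\le\frac{11q^2}i .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:main}
Conditionally on the past at the start of a frame, the flows of $P_q$ that are not started in the main phase have expected load at most $53q^2\ln^2q$ at every port $u$.
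\end{lemma}
\begin{proof}
Such a flow is marked in some round, or survives into $P_1$, or is selected while one of its real ports is busy.

In round $i$, port $z$ marks a given flow with probability at most $(e_z+1)/((i-1)q^2)$. By Lemma~\ref{lem:excess}, a flow of $P_i$ is marked at one of its ports with probability at most $24/(i(i-1))$. The expected marked load at $u$ over all rounds is therefore at most $\sum_{i=2}^q48q^2/i\le48q^2\ln q$. The load of $P_1$ at $u$ is at most $q^2$.

For the third case, recall that all ports used by $P_q$ are idle when the phase begins. A real flow started in the current window also holds its virtual ports. So a selection can be obstructed only by a flow started in an earlier window of this phase. Consider the moment $t$ time units into a window. An activation that occurred $y$ time units before this moment has a holding time exceeding $y$ with probability at most $\mu_f/y^2$. By \eqref{eq:rates} and $x(z)\le1$, port $z$ is obstructed at this moment with probability at most $\int_t^\infty y^{-2}dy=1/t$. Its expected obstructed time in the window is thus at most $1+\ln q$.

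The obstructed times are determined by the flows started before the window. Given these flows and their sizes, each $f\in P_q$ is activated at mean rate at most $1/((i+1)q^2)$. The expected load of obstructed selections at $u$ is therefore at most
\[
\sum_{i=2}^q q\cdot q^3\cdot\frac{2(1+\ln q)}{(i+1)q^2}\le4q^2\ln^2q .
\]
Adding the three bounds proves the lemma.
\end{proof}

Below we use this lemma with $60$ in place of $53$, which leaves room for Section~\ref{sec:time}.

\subsection{The waiting time of one flow}\label{sec:wait}

In this subsection the batches are fixed and arbitrary. Fix $f\in B_n$ with ports $u,v$, and call a flow \emph{adjacent} if it uses $u$ or $v$. Define $\tau_f\ge1$ so that $f$ starts in frame $n+\tau_f-1$. Because the newest batch is scanned first, a backlog of older flows cannot keep $f$ from being admitted. The past matters only through long flows that are still running, and we now account for these.

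Let $\F_s$ be generated by the random choices made before frame $s$ and the full sizes of the flows started before frame $s$. Put $h_0=h_1=q^2$, and $h_j=(j-1)T$ for $j\ge2$. Let $\chi_z(s,j)$ indicate that some flow started at port $z$ in frame $s$ has size more than $h_j$. The pauses ensure the following property:
\begin{equation}\label{eq:busy}
\text{if $z$ is busy when frame $t$ or its cleanup phase begins, then }\sum_{s\le t}\chi_z(s,t-s)\ge1 .
\end{equation}
Given $\F_s$, the start time distributions of the unstarted flows satisfy \eqref{eq:lp}. By Lemma~\ref{lem:load}, the conditional expected load started at $z$ in frame $s$ is at most $2T$. Consequently
\[
\E[\chi_z(s,j)\mid\F_s]\le\beta_j:=2T\sup_{f'}\frac{\Pr(S_{f'}>h_j)}{\mu_{f'}} .
\]
By \eqref{eq:basic},
\begin{equation}\label{eq:beta}
\beta_0=\beta_1\le\frac4q,\qquad\beta_j\le\frac2{(j-1)^2T}\quad(j\ge2),\qquad\sum_j\beta_j\le\frac9q .
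\end{equation}
With exponential tails we have $\beta_j\le2Te^{-h_j}$, and so, for $q\ge q_0$,
\begin{equation}\label{eq:betaexp}
\sum_{j\ge0}e^{j+1}\beta_j\le q^{-2}.
\end{equation}

The harm that a busy port $z$ can do to $f$ in frame $t$ is measured by the weight
\[
a_{t,z}=\mathbf 1[z\in\{u,v\}]+\frac1{2A}\,\big(\text{load at $z$ of the regular adjacent flows of $B_t$}\big).
\]
With $\kappa=q/1000$, we have $\sum_za_{t,z}\le2+2q^3/A\le\kappa$. This bound does not involve the number of ports. Define
\[
b_{s,j}=\frac1\kappa\sum_za_{s+j,z}\,\chi_z(s,j),\qquad
D_s=\kappa\sum_{j\ge0}b_{s,j},\qquad
R=\kappa\sum_{s<n}\ \sum_{j\ge n-s}b_{s,j}.
\]
Then $0\le b_{s,j}\le1$ and $\E[b_{s,j}\mid\F_s]\le\beta_j$. The variable $D_s$ charges all future harm to the frame in which the long flow starts, and $R$ is the harm carried over from before frame $n$. Finally, let $o_t$ be the load of the adjacent surplus flows of $B_t$, and let
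\[
\omega=\sup_{J\ge0}\sum_{t=n}^{n+J-1}\Big(\frac{o_t}{q^2}-2\Big)\ge0 .
\]

\begin{lemma}\label{lem:wait}
We have $\E[\tau_f]\le8(1+\omega+\E[R])$ and $\E[R]=O\big(1+(q/T)\ln(n+2)\big)$. With exponential tails, also
\[
\Pr(\tau_f>J)\le2\exp\Big(\frac{\omega-J/16}\kappa\Big)\qquad\text{for all integers }J\ge0 .
\]
\end{lemma}
\begin{proof}
An admitted flow starts during the cleanup phase with conditional probability at least $1/2$. Indeed, if it does not start, the other admitted flows at its two ports have total size at least $8A$. Their load is at most $2(A+1)\le4A$, and Markov's inequality applies.

For $t\ge n$, define $\xi_t\in[0,1]$ according to the situation when the cleanup phase of frame $t$ begins.
\begin{itemize}
\item If $f$ has already started, or if $u$ or $v$ is busy, let $\xi_t=1$.
\item Otherwise, if $f$ is admitted, let $\xi_t$ indicate that it starts in this phase.
\item Otherwise, at one of $u,v$ the flows admitted before $f$ have load between $A$ and $2A$. They belong to $B_n\cup\dots\cup B_t$. Let $\xi_t$ be the load of those among them that start in this phase, divided by $2A$.
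\end{itemize}
In each case the conditional mean is at least $1/4$, so $\E[\xi_t\mid\F_t]\ge1/4$.

Let $U_t$ be the load of the adjacent flows in the pool of frame $t$ that are not started in its main phase. Put $V_t=(U_t+2q^2)/(2A)$. Since $U_t\le2q^3$, we have $V_t\le\kappa$. Lemma~\ref{lem:main} and \eqref{eq:beta} give
\begin{equation}\label{eq:drift}
\E[V_t\mid\F_t]\le\frac{122}{8000}\le\frac1{64},\qquad\E[D_t\mid\F_t]\le\frac{9\kappa}q\le\frac1{64}.
\end{equation}

We claim that on the event $\{\tau_f>J\}$,
\begin{equation}\label{eq:key}
\sum_{t=n}^{n+J-1}(\xi_t-V_t-D_t)\le R+\omega .
\end{equation}
On this event, the first case above occurs only when $u$ or $v$ is busy, and the second case contributes nothing. The third case counts adjacent flows of $B_n,\dots,B_{n+J-1}$ that missed their main phase, each at most once. Such a flow of $B_t$ is surplus, or is counted in $U_t$, or is regular and had a busy port when frame $t$ began. By \eqref{eq:busy}, with all sums over $t$ running from $n$ to $n+J-1$,
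\[
\sum_t\xi_t\le\sum_t\frac{o_t+U_t}{2A}+\sum_t\sum_za_{t,z}\sum_{s\le t}\chi_z(s,t-s).
\]
The first term is at most $\omega+\sum_tV_t$, and the second is at most $R+\sum_tD_t$. This proves \eqref{eq:key}.

The summand in \eqref{eq:key} is $\F_{t+1}$-measurable, is at most one, and has conditional mean at least $1/8$. For any integer $K\ge1$, the first $\min(\tau_f,K)$ summands add up to at most $1+R+\omega$. Since $\{\tau_f>j\}\in\F_{n+j}$, taking expectations gives $\E[\min(\tau_f,K)]/8\le1+\E[R]+\omega$. Letting $K\to\infty$ proves the first bound. The second follows from $\E[R]\le\kappa\sum_{j\ge1}\min(j,n)\beta_j$ and \eqref{eq:beta}.

Now assume exponential tails. For numbers $c_j\in[0,1]$, telescoping gives $\exp(\sum_{j\ge0}c_j)-1\le\sum_{j\ge0}e^{j+1}c_j$. By \eqref{eq:betaexp}, for every integer $d\ge0$,
\[
\E\Big[\exp\Big(\sum_{j\ge d}b_{s,j}\Big)\,\Big|\,\F_s\Big]\le1+e^{-d}q^{-2}.
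\]
Taking $d=0$ gives $\E[e^{D_t/\kappa}\mid\F_t]\le1+q^{-2}$. Taking $d=n-s$ and conditioning successively gives $\E[e^{R/\kappa}]\le2$.

For $a,b\ge0$ we have $e^{a-b}\le e^a-1+e^{-b}$. Since $V_t/\kappa$ and $\xi_t/\kappa$ lie in $[0,1]$, it follows that
\[
e^{(V_t+D_t-\xi_t)/\kappa}\le e\,(e^{D_t/\kappa}-1)+\frac{2V_t}\kappa+1-\frac{\xi_t}{2\kappa}.
\]
By \eqref{eq:drift}, the conditional mean of the right side is at most
\[
\frac e{q^2}+\frac1{32\kappa}+1-\frac1{8\kappa}\le1-\frac1{16\kappa}.
\]
As $R$ is $\F_n$-measurable, \eqref{eq:key} and Markov's inequality yield
\[
\Pr(\tau_f>J)\le\E\Big[\exp\Big(\frac{R+\omega+\sum_t(V_t+D_t-\xi_t)}\kappa\Big)\Big]\le2e^{(\omega-J/16)/\kappa}.\qedhere
\]
\end{proof}

\subsection{Approximation Result}

Since $\eps L/4\ge T-L\ge q^2$, the choice of $q_0$ lets us assume that
\begin{equation}\label{eq:slack}
T+O(q)\le(1+\eps/2)L
\end{equation}
for the absolute constants that occur below.

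\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Pass to a block solution and round it by Lemma~\ref{lem:round}. There is no surplus, so $\omega=0$. We have $C_f\le(n_f+1+\tau_f)T+S_f$. Conditionally on the batches, Lemma~\ref{lem:wait} and \eqref{eq:slack} bound the mean of $C_f$ by
\[
n_fT+O\big(T+q\ln(n_f+3)\big)\le(1+\eps/2)Ln_f+O(T).
\]
The first claim follows from $L\,\E[n_f]\le C_f^{LP}$. For the second, use a block solution that minimizes $\sum_kw_k\max_{f\in\cT_k}L\sum_nny_{f,n}$. Every policy gives a block solution, so this minimum is at most $\Phi^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
Choose a block solution that minimizes $\sum_kw_k\Gamma_k$, where
\[
\Gamma_k=\sum_{n\ge0}\max_{f\in\cT_k}\sum_{s\ge n}y_{f,s}.
\]
For the block solution of a policy, the $n$th term is at most $\Pr(\max_{f\in\cT_k}C_f\ge nL)$. Hence $\sum_kw_k\Gamma_k\le\Psi^*/L+\sum_kw_k$.

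We stretch this solution as in \cite{qs}. For $\alpha\in(0,1]$, let $d_k(\alpha)$ be the least $n$ such that $\sum_{s<n}y_{f,s}\ge\alpha$ for all $f\in\cT_k$. Then $\int_0^1d_k(\alpha)\,d\alpha=\Gamma_k$. Draw $\alpha$ with density $2\alpha$ and put $\hat d_k=d_k(\alpha)/\alpha$, so that $\E[\hat d_k]=2\Gamma_k$.

Give each $f\in\cT_k$ the density $t\mapsto y_{f,\lfloor\alpha t\rfloor}$ on $t\ge0$, cut off when its mass reaches one. This happens by $t=\hat d_k$. The densities satisfy the capacity bound of \eqref{eq:block} pointwise, and they vanish before $\lfloor r_f/L\rfloor$. Their integrals over the intervals $[n,n+1)$ therefore form a block solution. Rounding it by Lemma~\ref{lem:round} gives $n_f\le\hat d_k$, and thus
\begin{equation}\label{eq:max}
\max_{f\in\cT_k}C_f\le(\hat d_k+1)T+\max_{f\in\cT_k}(\tau_fT+S_f).
\end{equation}

Condition on $\alpha$ and the batches, and bound the last maximum by a sum. By Lemma~\ref{lem:wait} and the inequality $g\ln x\le x+g\ln g$, its mean is at most
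\[
g_k\cdot O\big(T+q\ln(\hat d_k+3)\big)\le O(q)\,\hat d_k+O\big(Tg_k\log(2g_k)\big).
\]
With exponential tails, a union bound gives instead $\E[\max_f\tau_f]=O(q\log(2g_k))$ and $\E[\max_fS_f]\le2+\ln g_k$. The mean is then $O(qT\log(2g_k))$.

In both cases, by \eqref{eq:slack}, the terms proportional to $\hat d_k$ contribute at most
\[
(1+\eps/2)L\cdot2\sum_kw_k\Gamma_k\le(2+\eps)\Psi^*+O(T)\sum_kw_k
\]
to $\Psi$. Since $T=\Ot(\eps^{-3})$ and $qT=\Ot(\eps^{-4})$, both bounds follow.
\end{proof}

\begin{rem}
Consider a single co-flow of $g$ flows, released at time zero, with largest port load $\ell$. Spreading every flow evenly over the first $\lceil\ell/L\rceil$ blocks makes stretching unnecessary. With exponential tails, \eqref{eq:max} then gives expected completion time at most $(1+\eps)\ell+\Ot(\sigma/\eps^4)\log(2g)$. For the example in Section~\ref{sec:intro}, letting $\eps$ tend to zero slowly gives $(1+o(1))m$.
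\end{rem}

\subsection{Running time}\label{sec:time}

Suppose that we can sample from each size distribution and from its residual density $\Pr(S_f>y)/\mu_f$. Then the main phase for a batch of $p$ flows can be implemented in expected time polynomial in $p$ and $1/\eps$, as follows.

Leave the flows with $\mu_f<1/p$ to the cleanup phases. This adds at most one to the bound of Lemma~\ref{lem:main}. By Lemma~\ref{lem:hc}, the remaining activities lie in the intervals $[x_f,(q+1)^2x_f]$, so they and their inverses are polynomially bounded. For such activities, hard-core matchings can be sampled approximately in polynomial time \cite{js}. Samples estimate the gradient of the smooth concave function \eqref{eq:G}. Projected gradient ascent therefore finds, with probability $1-\gamma$, a point within $\gamma$ of the maximum value, in time polynomial in $p$, $q$ and $1/\gamma$.

The gap to the maximum equals the relative entropy of the exact hard-core distribution with respect to the computed one. The two are thus within $\sqrt\gamma$ in total variation. Now $\lambda_f$ is the marginal of $f$ divided by the probability that both its ports are uncovered, and the latter is at least $(q+1)^{-2}$. So the computed activities have error $O(q^4\sqrt\gamma)$ for small $\gamma$. For a suitable inverse polynomial $\gamma$, the initial states and clocks of the exact and computed main phases can be coupled to agree with probability $1-1/q$. This adds at most $q^2$ to the bound of Lemma~\ref{lem:main}, which stays below $60q^2\ln^2q$. The analysis uses the law of the simulation only through that lemma.

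\section{Results for Poisson arrivals}\label{sec:poisson}

Now let co-flows arrive from time zero in a Poisson process of finite rate, with independent and identically distributed types. A type lists finitely many flows with their ports and size distributions, and it is revealed on arrival. Given the arrival times and types, the sizes are independent. We run LNS with $B_n$ equal to the set of flows that arrive in $[(n-1)T,nT)$. This requires no knowledge of the arrival rates beyond $\eps$.

Fix a possible type with $g$ flows, and insert one additional co-flow of this type at time $t$. Let $\delta_f(t)=C_f-t$ be the delay of its flow $f$. By the Mecke formula for Poisson processes, this describes the delay of a co-flow of that type conditioned to arrive at $t$.

\begin{theorem}\label{thm:poisson}
Suppose that all flows satisfy $\E[S_f^2]\le\sigma\mu_f$, that each co-flow has load at most $\sigma$ at each port, and that load arrives at each port at mean rate at most $1-\eps$, where $0<\eps\le1/2$. Then, under LNS, for every type, every flow $f$ of it, and every horizon $t_0>0$,
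\[
\frac1{t_0}\int_0^{t_0}\E[\delta_f(t)]\,dt=\Ot(\sigma/\eps^3).
\]
If the sizes have exponential tails, then also $\E[\max_f\delta_f(t)]=\Ot(\sigma/\eps^4)\log(2g)$ for every $t$.
\end{theorem}

In a large switch, some ports may be overloaded in almost every batch. We only need the surplus at each fixed port to be small.

\begin{lemma}\label{lem:surplus}
The load $o$ of the surplus flows of a batch at a port $u$ satisfies $\E[e^{o/q^2}]\le2$, whether or not the batch contains the inserted co-flow.
\end{lemma}
\begin{proof}
Let $\ell_z$ be the load of the batch at $z$ without the inserted co-flow. It is a compound Poisson variable with jumps in $[0,1]$ and mean at most $(1-\eps)T\le L$. Therefore
\[
\E[e^{\ell_z/q}]\le\exp\big(L(q^{-1}+q^{-2})\big)\le e^{q^2-6q},\qquad\Pr(\ell_z>q^3-2)\le e^{-5q}.
\]
A flow is surplus only if the co-flows other than its own and the inserted one put load more than $q^3-2$ on one of its ports. The Mecke formula gives $\E[o]\le2q^3e^{-5q}$.

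If $o\le2q^3$, then $e^{o/q^2}\le1+e^{2q}o/q^2$. If $o>2q^3$, then $e^{o/q^2}\le e^{o/q-q^2}$. Since $o\le\ell_u+1$, we obtain $\E[e^{o/q^2}]\le1+2qe^{-3q}+e^{-5q}\le2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poisson}]
Let the inserted co-flow fall in $B_n$, so that $\delta_f(t)\le(1+\tau_f)T+S_f$. We apply Lemma~\ref{lem:wait} conditionally on the batches.

The batches are independent. Lemma~\ref{lem:surplus} and the Cauchy--Schwarz inequality give $\E[\exp(o_s/(2q^2))]\le2<e$ for every $s$. Hence $\exp\big(\frac12\sum_{s=n}^{n+J-1}(o_s/q^2-2)\big)$ is a supermartingale in $J$. The maximal inequality gives $\Pr(\omega>y)\le e^{-y/2}$. Thus $\E[\omega]\le2$, and $\E[e^{\omega/\kappa}]\le2$ because $\kappa\ge4$.

With exponential tails it follows that $\Pr(\tau_f>J)\le4e^{-J/(16\kappa)}$. A union bound over the $g$ flows gives $\E[\max_f\delta_f(t)]=O(qT\log(2g))$, which is the second claim.

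For the first claim, write $R_n$ for the variable $R$ when the co-flow is inserted in $B_n$. The terms of $R_n$ with $s+j=n$ have total mean at most $\kappa\sum_j\beta_j\le1$. In the other terms $s<n<s+j$. There $\chi_z(s,j)$ is unaffected by the insertion. The weight $a_{s+j,z}$ depends only on $B_{s+j}$, so it is independent of $\chi_z(s,j)$. Its mean $\bar a_z$ does not depend on $s$, $j$ or $n$, and $\sum_z\bar a_z\le\kappa$. Each pair $(s,j)$ occurs for at most $j-1$ values of $n$. For every integer $K\ge1$, therefore,
\[
\sum_{n=1}^K\E[R_n]\le K+\sum_z\bar a_z\sum_{s<K}\sum_{j\ge2}(j-1)\,\E[\chi_z(s,j)],
\]
where the last expectation refers to the system without insertion.

Every size $S$ satisfies $\sum_{j\ge2}(j-1)\mathbf 1[S>(j-1)T]\le(S/T)^2$. The expected load started at $z$ in a frame is at most $2T$, and second moments are at most means. So the innermost sum is at most $2/T$, and $\sum_{n\le K}\E[R_n]\le2K$. By Lemma~\ref{lem:wait}, the average of $\E[\tau_f]$ over $n=1,\dots,K$ is at most $40$.

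Take $K=\lceil t_0/T\rceil$. A uniform time in $[0,t_0]$ falls in each of these batches with probability at most $2/K$. The average delay is therefore $O(T)$.
\end{proof}

\begin{rem}
Consider a single link with identically distributed sizes and $\sigma=\E[S^2]/\E[S]$. Without preemption or knowledge of the sizes, the least long-run mean waiting time at load $1-\eps$ is the Pollaczek--Khinchine value $\sigma(1-\eps)/(2\eps)$. So a finite second moment and the linear dependence on $\sigma$ are necessary. The factor $\log(2g)$ is also necessary, since the maximum of $g$ independent unit exponentials has mean at least $\ln g$.
\end{rem}

\section{Conclusions}\label{sec:con}

For independent sizes with known distributions and $\E[S^2]\le\sigma\E[S]$, a non-preemptive policy can match the time-indexed relaxation flow by flow, up to a factor $1+\eps$ and an additive term that does not depend on the number of servers. Under the Poisson traffic of Theorem~\ref{thm:poisson}, the same method bounds the time-averaged mean delay of a flow independently of the size of the switch, at every load below one. Two questions remain open. The best exponent of $1/\eps$ in this delay lies between one and three. We also do not know whether the same guarantees can be reached by a policy that is told only the means and $\sigma$.

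\end{document}
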